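# When Do Stationary Diffusions Generalize? A Sharp Threshold at Rényi Order Two

Claude

*Autonomous unpublished manuscript*

## Abstract

Stationary diffusions are causal models that are fitted to steady states under some interventions and then queried under others. We determine how good the fit must be for the answers to be right when the learned drift is unrestricted. For shift interventions in dimension $d\ge2$, there is a sharp threshold at order two on the scale of Rényi divergences. Below order two, which includes maximum likelihood, stationary diffusions are *universal*: a single drift approximates any prescribed family of interventional densities, so the fit says nothing about any unseen shift. From order two on, fitting the observational density and $2d+1$ suitable shifts forces correct predictions for every bounded additive intervention, subject to an overlap condition on the model. This requires no bound on the complexity of the learned drift, and that drift need not approach the true one. For interventions on the noise scale, universality persists at every finite order.

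## 1 Introduction

A causal model is useful to the extent that it predicts experiments that have not been run. Lorch, Krause, and Schölkopf (2024) model a system $x\in\mathbb R^d$ by the stationary density of a stochastic differential equation (SDE). With the noise normalized, a shift intervention $\delta\in\mathbb R^d$ acts through

$$dx_t=\big(f(x_t)+\delta\big)\,dt+\sqrt2\,dW_t . \tag{1}$$

They learn one drift $f$ that explains the densities seen under several interventions and find that it predicts new ones well. They ask for a theory of this generalization, and they suggest that it may not require identifying the drift.

Subsequent theory has mainly concerned identifiability, that is, whether densities that are matched *exactly* determine $f$. A learned model matches them only approximately, and a flexible model can hide much in a small error. In this work, we ask which kinds of approximate fit guarantee correct predictions by themselves. We measure fit by the Rényi divergence $D_\alpha(\text{data}\,\|\,\text{model})$, where $\alpha=1$ corresponds to likelihood and $\alpha=2$ to the $\chi^2$ divergence. Our main result, Theorem 6, is that **fitting shift interventions guarantees generalization if and only if $\alpha\ge2$**, for well-chosen training shifts. The findings are as follows.

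**Universality below order two.** Assign an arbitrary density with Gaussian tails to each shift in a compact set, in a continuous way. For every $\alpha<2$, a single drift reproduces the whole assignment to any accuracy. No hidden variables, state-dependent noise, or flexible intervention models are needed. A model can therefore have nearly optimal likelihood on all training interventions and predict anything on a test intervention, even when the training densities identify the drift.

**Generalization from order two.** Suppose the observational density is fitted in $\chi^2$ and the other training densities in total variation. Under overlap, the model then predicts every intervention for which the training likelihood ratios are a sufficient statistic. For every true drift that is a smooth bounded perturbation of a stable linear map, $2d+1$ shifts make them sufficient for all interventions.

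**Prediction without identification.** The guarantee is uniform over all learned drifts, however rough. These drifts need not converge to the truth, even weakly. This confirms the suggestion of Lorch et al.

**Intervention classes differ.** If interventions scale the noise instead of shifting the drift, universality holds at every finite order.

Section 2 fixes notation. Section 3 establishes universality, and Section 4 derives the generalization guarantee and the threshold. Section 5 discusses earlier work. The main text outlines the arguments, and Appendix B gives them in full.

## 2 Background

**Drifts and interventions.** A *drift* is a smooth, globally Lipschitz map $f:\mathbb R^d\to\mathbb R^d$. We never assume a common bound on the Lipschitz constants of different drifts. An *additive intervention* replaces $\delta$ in (1) by a smooth, bounded, Lipschitz field $g(x)$, and a *shift* is a constant $g$. The generator and its adjoint are

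$$\mathcal L_g=\Delta+(f+g)\cdot\nabla,\qquad \mathcal L_g^*\mu=\Delta\mu-\nabla\cdot\big((f+g)\mu\big).$$

We write $\mu^f_g$ for the stationary density, and we use this symbol only when the density exists. It solves $\mathcal L_g^*\mu^f_g=0$. A *scale intervention* $\sigma\in(0,\infty)^d$ keeps the drift $f$ and multiplies the $j$-th noise coordinate by $\sigma_j$.

We call $f$ *semilinear* if $f(x)=Bx+h(x)$, where the eigenvalues of $B$ have negative real parts and $h,\nabla h,\nabla^2h$ are bounded. This class contains the stable linear models and the neural models of Lorch et al.

**Rényi divergences.** For $\alpha\in(0,\infty)\setminus\{1\}$, let

$$D_\alpha(\nu\|\mu)=\frac1{\alpha-1}\log\int\nu^\alpha\mu^{1-\alpha},$$

and let $D_1$ be the Kullback–Leibler divergence. The divergence is nondecreasing in $\alpha$, and convergence at any order implies convergence in total variation (van Erven and Harremoës, 2014). We have $D_2=\log(1+\chi^2)$ with $\chi^2(\nu\|\mu)=\int(\nu-\mu)^2/\mu$.

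**Overlap.** A sequence of drifts $f_n$ has *overlap at $g$* if, for all measurable sets $\mathcal E_n$,

$$\mu_0^{f_n}(\mathcal E_n)\to0\quad\Longrightarrow\quad\mu_g^{f_n}(\mathcal E_n)\to0 .$$

This is Le Cam's contiguity. It involves only the models, and it holds, for example, when $D_1(\mu_g^{f_n}\|\mu_0^{f_n})$ is bounded.

## 3 Stationary Diffusions as Universal Causal Models

Langevin diffusions can produce any single sufficiently regular density. Their response to shifts is rigid, however, since a gradient drift has $\mu_\delta\propto e^{\delta\cdot x}\mu_0$. In one dimension, every drift is a gradient. From two dimensions on, this rigidity disappears completely.

### 3.1 Approximating Arbitrary Responses

A family of probability densities $\nu_\phi$, indexed by a compact parameter set, is *admissible* if $\nu_\phi(x)$ is jointly continuous in $(x,\phi)$ and $\nu_\phi(x)\le Ce^{-c|x|^2}$ for some $C,c>0$. The parameter set may be finite.

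**Theorem 1.** *Let $d\ge2$ and $\varepsilon>0$.*

*(a) Let $(\nu_\delta)_{\delta\in\mathcal D}$ be admissible, with $\mathcal D\subset\mathbb R^d$ compact, and let $\alpha<2$. There is a drift $\hat f$ with*

$$\sup_{\delta\in\mathcal D}D_\alpha\big(\nu_\delta\,\|\,\mu^{\hat f}_\delta\big)<\varepsilon .$$

*(b) The same holds for scale interventions in a compact subset of $(0,\infty)^d$, at every order $\alpha<\infty$.*

*In both cases, for every sufficiently small $\tau>0$, the map $\hat f(x)+\tau x$ can be chosen to have compact support, or to be a sigmoid network with one hidden layer.*

The proof starts from the field $\nabla\log\nu_\delta$, which produces the right densities but depends on $\delta$ in the wrong way. We approximate this dependence by a polynomial and remove it in two stages.

First, two rapidly oscillating forces that are out of phase generate a net drift proportional to the product of their amplitudes. This lets us trade each monomial in $\delta$ for two monomials of lower degree, until the dependence is affine.

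Second, we correct the remaining linear term using thin walls of low density with currents running along them. A wall that occupies a fraction $\omega$ of space has an effect of order one when its density is of order $\omega$. Its cost in $D_\alpha$ is then of order $\omega\cdot\omega^{1-\alpha}$, which vanishes with $\omega$ exactly when $\alpha<2$. Scale interventions need only the first stage.

### 3.2 The Kernel Deviation from Stationarity

Lorch et al. train with the kernel deviation from stationarity (KDS). The KDS of a generator $\mathcal L$ against a density $\mu$ is $(\sup_{\psi\in\mathcal F}\int\mathcal L\psi\,\mu)^2$, where $\mathcal F$ is the unit ball of a reproducing kernel Hilbert space. Suppose that the functions in $\mathcal F$ and their first two derivatives are uniformly bounded. This holds for Gaussian kernels and for Matérn kernels of smoothness greater than two. Requiring a small KDS then places no further restriction on the predictions.

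**Proposition 2.** *Let $f$ be any semilinear drift. In Theorem 1(a), we can also require that the KDS of the SDE with drift $\hat f+\delta$ against $\mu^f_\delta$ is below $\varepsilon$ for all $\delta\in\mathcal D$.*

This is compatible with the consistency theorem of Lorch et al., which concerns a KDS of exactly zero.

## 4 Generalization at Order Two

### 4.1 Eliminating the Drift

Fix a drift $f$ and additive training interventions $g_0=0,g_1,\dots,g_M$. Write

$$\mu_i=\mu^f_{g_i},\qquad \ell_i=\log(\mu_i/\mu_0),\qquad \ell=(\ell_1,\dots,\ell_M).$$

Since we have no control over a learned drift, we need a way to evaluate its Fokker–Planck operator without using it. This is possible on functions built from the model's own training densities.

**Lemma 3.** *For smooth $H:\mathbb R^M\to\mathbb R$, put $H^\sharp_{ik}=\partial_i\partial_kH-\mathbf 1_{i=k}\,\partial_iH$. For every additive intervention $g$,*

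$$\mathcal L_g^*\big(\mu_0H(\ell)\big)=\mu_0\sum_{i,k}H^\sharp_{ik}(\ell)\,(\nabla\ell_i-g_i)\cdot\nabla\ell_k+\nabla\cdot\Big(\mu_0\Big[\sum_i\partial_iH(\ell)\,g_i-H(\ell)\,g\Big]\Big). \tag{2}$$

The drift does not appear on the right. We say that the training interventions are *sufficient for $g$* if

$$\log(\mu^f_g/\mu^f_0)=\Lambda\circ\ell\qquad\text{for some smooth }\Lambda:\mathbb R^M\to\mathbb R .$$

This is a smooth version of statistical sufficiency. It concerns only the true system and imposes no growth condition on $\Lambda$.

**Theorem 4.** *Let $f$ be any drift, and let the training interventions be sufficient for $g$. Let $f_n$ be any drifts with*

$$D_2\big(\mu^f_0\,\|\,\mu_0^{f_n}\big)\to0\qquad\text{and}\qquad\big\|\mu^{f_n}_{g_i}-\mu^f_{g_i}\big\|_{L^1}\to0\quad(1\le i\le M).$$

*There are sets $\mathcal E_n$ with $\mu_0^{f_n}(\mathcal E_n)\to0$ such that $\mu_g^{f_n}$, conditioned on the complement of $\mathcal E_n$, converges to $\mu^f_g$ in total variation. Moreover, $\mu_g^{f_n}\to\mu^f_g$ in total variation if and only if $(f_n)$ has overlap at $g$.*

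The proof rests on the identity $\int|\nabla\ell_i|^2\mu_0=\int g_i\cdot\nabla\ell_i\,\mu_0$, which holds for every drift. A $\chi^2$ fit gives weak convergence of the learned score differences $\nabla\ell_i^n$, and the identity upgrades this to strong convergence. We then insert the learned ratios into the true function $\Lambda$. By (2), the resulting density is almost stationary for the learned SDE under $g$.

Arguing by contradiction gives a uniform version. For all $\eta,K>0$, there is an $\varepsilon>0$, depending otherwise only on the true system and the interventions, such that *every* drift $\hat f$ with training errors below $\varepsilon$ and $D_1(\mu_g^{\hat f}\|\mu_0^{\hat f})\le K$ has test error below $\eta$.

### 4.2 Sufficient Training Sets

For a stable linear drift with stationary covariance $\Sigma$, the log-ratio for a shift $\delta$ is $-x^\top\Sigma^{-1}B^{-1}\delta$ plus a constant. Any set of shifts is therefore sufficient for its linear span, and $d$ independent shifts are sufficient for every $g$. Finitely many shifts also suffice for nonlinear systems.

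**Proposition 5.** *For every semilinear $f$, there is a $T$ with the following property. For almost every $d\times(2d+1)$ matrix whose $d$-th singular value exceeds $T$, the shifts given by its columns make $\ell:\mathbb R^d\to\mathbb R^{2d+1}$ a proper embedding. These shifts are sufficient for every additive intervention.*

### 4.3 The Threshold

Let $\mathcal D\ni0$ be a compact set of training shifts. We say that $\mathcal D$ *certifies $g$ at order $\alpha$* if $\mu_g^{f_n}\to\mu_g^f$ in total variation for every sequence of drifts that has overlap at $g$ and satisfies

$$\sup_{\delta\in\mathcal D}D_\alpha\big(\mu_\delta^f\,\|\,\mu_\delta^{f_n}\big)\to0 .$$

**Theorem 6.** *Let $d\ge2$ and let the true drift $f$ be semilinear.*

*(a) If $\alpha<2$, no compact set $\mathcal D$ certifies any shift outside $\mathcal D$. The prediction for such a shift can converge to any continuous density with a Gaussian upper bound.*

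*(b) If $\alpha\ge2$, the zero shift and the $2d+1$ shifts of Proposition 5 certify every additive intervention.*

### 4.4 Properties

**Identifiability.** Let $f(x)=-x$ and $A_1,A_2\in C_c^\infty$ with $A_1A_2\not\equiv0$. Consider

$$f_\lambda=f-\tfrac12A_1A_2\,e_2+\sqrt\lambda\,\big(A_1\cos(\lambda x_1)\,e_1+A_2\sin(\lambda x_1)\,e_2\big).$$

Lemmas 7 and 8 below give $D_2(\mu^f_\delta\|\mu_\delta^{f_\lambda})\to0$ for every $\delta$ as $\lambda\to\infty$. Yet $f_\lambda$ is unbounded in $L^2(\mu_0)$, and its limit as a distribution differs from $f$. Theorem 4 thus cannot be obtained by first recovering the drift.

**Overlap.** The exceptional sets in Theorem 4 are needed. Take $f(x)=-x$, and let $f_n$ be the score of $(1-e^{-2n})\mathcal N(0,I)+e^{-2n}\mathcal N(ne_1,I)$. Under a shift $\delta$, the remote component has odds of order $e^{n(\delta_1-2)}$. These models fit the shifts $0,e_1,\dots,e_d$ at every order but fail at $3e_1$. The failure is visible from the models alone.

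**Density floors.** If $\mu_0^{f_n}\ge c\,\mu^f_0$ for a fixed $c>0$, convergence in total variation implies convergence in $\chi^2$. A floor on the learned observational density therefore brings likelihood fitting within the scope of Theorem 4.

## 5 Related Work

**Learning and identifying stationary diffusions.** Lorch et al. (2024) and Bleile et al. (2026) learn stationary SDEs with kernel objectives and assess generalization empirically. Botvinick-Greenhouse et al. (2023) minimize discrepancies between the data and the model's stationary density. Identifiability is known for linear drifts under conditions on the graph (Dettling et al., 2023) or with interventions (Zweig et al., 2025; Salehkaleybar, 2026). Zweig et al. also treat neural drifts in a small-noise limit. Schwank and Drton (2026a,b) identify nonparametric drifts on known graphs and give a consistent estimator in the acyclic case. Recovering a vector field from several densities is studied by Inglese (1997) and Botvinick-Greenhouse and Yang (2026), and ratios of solutions are an established tool in elliptic inverse problems (Bal and Uhlmann, 2013). These works aim to recover coefficients. To our knowledge, none gives a prediction guarantee that is uniform over all approximately fitting drifts, or determines when such a guarantee exists.

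**Expressivity of steady states.** Lipka-Bartosik et al. (2026) approximate continuous functions by steady states of thermodynamic networks with negative differential conductance. Camar-Eddine and Seppecher (2002) describe the limits of symmetric diffusion energies with variable conductivity. In Theorem 1, the noise is fixed, the input enters only as an additive constant, and the output is an entire density.

**Oscillations and entropy methods.** Our construction follows the pattern of convex integration (Nash, 1954). Its two steps adapt ratchet effects (Reimann, 2002) and layered homogenization (Bensoussan et al., 1978). Bogachev et al. (2014) compare stationary densities through the difference of their drifts, and Lemma 7 is a variant of their method. Its last part uses the iteration of Aida and Stroock (1994). Lemma 3 is a version of the relative entropy identity (Michel et al., 2005) for several densities. The dimension count in Proposition 5 is that of Whitney's embedding theorem, as used for experiments by Sontag (2002).

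## 6 Conclusion

Whether an unrestricted stationary diffusion generalizes depends on how its fit is measured. Below Rényi order two, sharing one mechanism across shifts imposes no constraint, so any generalization must come from the model class, the regularizer, or the optimizer. From order two on, the shared mechanism and overlap are enough.

Our results concern population densities and assume that the noise and the training interventions are known. They give no rates. The drifts in Theorem 1 need not be sparse, and their Lipschitz constants grow with the accuracy. Quantifying this growth, allowing learned noise, and deciding when shifts on a few variables are sufficient for shifts on the others remain open.

## A Additional Background

A *cutoff* is a smooth, compactly supported function with values in $[0,1]$. We write $[x]=(1+|x|^2)^{1/2}$. Besides Harnack's inequality and interior elliptic estimates (Gilbarg and Trudinger, 2001), we use the following facts.

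**(F1)** For a uniformly elliptic SDE with smooth Lipschitz coefficients, a stationary density is unique, smooth, and positive, and it solves $\mathcal L^*\mu=0$. It exists if $\mathcal LV\le C-cV$ for a positive definite quadratic form $V$ and some $c>0$ (Bogachev et al., 2015).

**(F2)** Let $\pi$ be a probability density within a factor $C$ of a Gaussian density. Then $\operatorname{Var}_\pi\psi\le C_P\int|\nabla\psi|^2\pi$, where the Poincaré constant $C_P$ depends only on $C$ and the covariance (Holley and Stroock, 1987).

**(F3)** Every continuous function vanishing at infinity is a uniform limit on $\mathbb R^d$ of sigmoid networks with one hidden layer (van Nuland, 2024).

**(F4)** Let $P_t$ be the semigroup of a semilinear drift, let $\mu$ be its stationary density, and put $\|\psi\|_*=\sup_x|\psi(x)|/[x]$. Harris' theorem (Hairer and Mattingly, 2011) and the Bismut–Elworthy–Li formula (Elworthy and Li, 1994) give, respectively,

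$$\Big\|P_t\psi-\int\psi\mu\Big\|_*\le Ce^{-ct}\|\psi\|_*\quad(t\ge0),\qquad\|\nabla P_t\psi\|_*\le Ct^{-1/2}\|\psi\|_*\quad(0<t\le1).$$

## B Proofs

We call $\mathcal L=\sum_ja_j\partial_j^2+b\cdot\nabla$ *regular* if its coefficients are smooth, $b$ grows at most linearly, and $a=\operatorname{diag}(a_j)$ is bounded with $a\ge a_0I$ for some $a_0>0$. We write $|\xi|_a^2=\xi\cdot a\xi$.

### B.1 Proof of Lemma 3

Let $\mathcal L$ be regular, let $\pi_0,\dots,\pi_M$ be smooth and positive, and put $\ell_i=\log(\pi_i/\pi_0)$. The expression $\pi_0H(\ell)$ is homogeneous of degree one in $(\pi_0,\dots,\pi_M)$. The chain rule, with Euler's identity for the zeroth-order term of $\mathcal L^*$, gives

$$\mathcal L^*(\pi_0H)=\Big(H-\sum_i\partial_iH\Big)\mathcal L^*\pi_0+\sum_ie^{-\ell_i}\partial_iH\,\mathcal L^*\pi_i+\pi_0\sum_{i,k}H^\sharp_{ik}\,\nabla\ell_i\cdot a\nabla\ell_k . \tag{3}$$

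Take $\mathcal L=\mathcal L_0$ and $\pi_i=\mu_i$. Then $\mathcal L_0^*\mu_i=\nabla\cdot(g_i\mu_i)$, and

$$e^{-\ell_i}\partial_iH\;\nabla\cdot(g_i\mu_i)=\nabla\cdot(\mu_0\,\partial_iH\,g_i)-\mu_0\sum_kH^\sharp_{ik}\,g_i\cdot\nabla\ell_k .$$

This proves (2) for $g=0$. Subtracting $\nabla\cdot(g\mu_0H)$ gives the general case. ∎

### B.2 Comparing Exact and Approximate Stationary Densities

**Lemma 7.** *Let $\mathcal L$ be regular, and let $\mu,\pi$ be smooth, positive, and integrable. Suppose*

$$\mathcal L^*\mu=0,\qquad\mathcal L^*\pi=q+\nabla\cdot(\pi aE),$$

*with smooth $q\in L^1$ and $E\in L^2(\pi)$. Put $v=\log(\mu/\pi)$.*

*(a) For every continuous, bounded, integrable $\beta\ge0$,*

$$\int\beta(v)|\nabla v|_a^2\,\pi\le\int\beta(v)|E|_a^2\,\pi+2\|\beta\|_{L^1}\|q\|_{L^1}.$$

*If $q=0$, the following also hold.*

*(b) We have $\int|\nabla v|_a^2\pi=-\int\nabla v\cdot aE\,\pi\le\int|E|^2_a\pi$.*

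*(c) If $E$ vanishes outside a closed ball $K$, then $v(\mathbb R^d)=v(K)$.*

*(d) Suppose $\mu,\pi$ are probability densities and $\pi$ has Poincaré constant $C_P$. Put $\kappa=C_P\sup|E|_a^2/a_0$. If $\alpha>1$ and $\alpha^2\kappa\le2$, then $D_\alpha(\pi\|\mu)\le\alpha\kappa$.*

**Proof.** (a) Put $\Theta(t)=\int_t^\infty\beta$ and $H(t)=\int_t^\infty e^{t-s}\Theta(s)\,ds$. Both are bounded by $\|\beta\|_{L^1}$, and they satisfy $H-H'=\Theta$ and $H''-H'=\beta$. By (3),

$$\pi\beta(v)\,\nabla v\cdot a(\nabla v+E)=\mathcal L^*(\pi H(v))-\nabla\cdot(\Theta(v)\pi aE)-\Theta(v)q. \tag{4}$$

Integrate against $\zeta_R=\zeta(\cdot/R)$, where the cutoff $\zeta$ equals one on the unit ball. The functions $\mathcal L\zeta_R$ and $\nabla\zeta_R$ are uniformly bounded for $R\ge1$ and vanish on $|x|<R$. The first two terms on the right therefore contribute $o(1)$ as $R\to\infty$. Now use $\nabla v\cdot a(\nabla v+E)\ge\frac12|\nabla v|_a^2-\frac12|E|_a^2$ and Fatou's lemma.

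(b) When $q=0$, part (a) compares the images under $v$ of the measures $|\nabla v|_a^2\pi$ and $|E|_a^2\pi$. Hence

$$\int\beta(v)|\nabla v|_a^2\pi\le\int\beta(v)|E|_a^2\pi\qquad\text{for all Borel }\beta\ge0. \tag{5}$$

In particular, $\nabla v\in L^2(\pi)$. By dominated convergence, the left side of (4) integrates to zero. Let $\beta\uparrow1$.

(c) By (5), $\nabla v=0$ on the open set where $v\notin v(K)$. Thus $\operatorname{dist}(v,v(K))^2$ has zero gradient everywhere and vanishes on $K$, so it is zero.

(d) Let $v_N$ be $v$ truncated to $[-N,N]$, and put $\Phi(p)=\int e^{pv_N}\pi$. Apply the Poincaré inequality to $e^{pv_N/2}$ and use (5) with $\beta(t)=e^{pt}\mathbf 1_{|t|<N}$. This gives

$$(1-\kappa p^2/4)\,\Phi(p)\le\Phi(p/2)^2 .$$

For $\kappa p^2\le2$, iteration yields

$$\log\Phi(p)\le p\int v_N\pi-\sum_{k\ge0}2^k\log\big(1-\kappa p^2/4^{k+1}\big)\le p\int v_N\pi+\kappa p^2 .$$

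Also $\operatorname{Var}_\pi v_N\le\kappa$, so $v\in L^2(\pi)$, and we may let $N\to\infty$. The choice $p=1$ gives $\int v\pi\ge-\kappa$. The choice $p=1-\alpha$ then gives $(\alpha-1)D_\alpha(\pi\|\mu)\le\kappa\alpha(\alpha-1)$. ∎

### B.3 Proof of Theorem 1

For part (a), we may assume $1<\alpha<2$. Fix $0<\tau<2c$, where $c$ is the constant in the definition of admissibility, and put $\gamma_\delta(x)=e^{\delta\cdot x-\tau|x|^2/2}$. All bounds and limits below are uniform in $\delta\in\mathcal D$, and we usually omit this index.

**Systems and states.** A *system* $(a,F)$ consists of a smooth positive diagonal matrix $a(x)$, independent of $\delta$, and a smooth field $F(x,\delta)$. Outside some ball, we require $a$ to be a constant multiple of $I$ and $F=\delta-\tau x$. The operator of the system is

$$\mathcal L^*\mu=\nabla\cdot\big(a(\nabla\mu-F\mu)\big).$$

A *state* $(\pi,J)$ is a family of smooth functions and vector fields with $\nabla\cdot J=0$, with $\pi/\gamma_\delta$ bounded above and away from zero, and with all $x$-derivatives locally bounded. Its *force* with respect to $a$ is

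$$\nabla\log\pi+a^{-1}J/\pi .$$

We write $\bar\pi=\pi/\int\pi$.

Every system has stationary densities $\mu$ by (F1). Lemma 7(c), with $\pi=\gamma_\delta$, shows that $\mu/\gamma_\delta$ takes all its values on a fixed ball. Harnack's inequality and normalization then bound this ratio above and below. By interior estimates, $\mu$ and $J=a(F\mu-\nabla\mu)$ form a state with force $F$.

Conversely, a state with force $F+E$ satisfies $\mathcal L^*\pi=\nabla\cdot(\pi aE)$. Lemma 7(d) gives

$$D_2(\bar\pi\|\mu)\le2\,C_P(\bar\pi)\sup|E|_a^2/a_0 \tag{6}$$

whenever the right side is at most one.

**Step 0: A polynomial target.** Let $\zeta$ be a cutoff equal to one on a large ball, outside which $\nu_\delta\le\gamma_\delta$. For small $\eta>0$, the positive function $\zeta(\nu_\delta+\eta)+(1-\zeta)\gamma_\delta$ dominates $\nu_\delta$ and has mass arbitrarily close to one. Its log-ratio to $\gamma_\delta$ is continuous and compactly supported on $\mathbb R^d\times\mathcal D$. By Stone–Weierstrass, this log-ratio is uniformly approximated by functions $u(x,\delta)$ that are polynomial in $\delta$ with coefficients in $C_c^\infty$.

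We obtain probability densities $\rho_\delta\propto\gamma_\delta e^u$ with $\nu_\delta\le(1+\varepsilon')\rho_\delta$, for any $\varepsilon'>0$. It therefore suffices to approximate the fixed family $\rho$. Define

$$S(\mu)=\int\rho^\alpha\mu^{1-\alpha}.$$

We must make $S$ arbitrarily close to one. If $\rho\le C\bar\pi$ and $\chi^2=\chi^2(\bar\pi\|\mu)$, then $|t^{\alpha-1}-1|\le|t-1|$ and Cauchy–Schwarz give

$$|S(\mu)-S(\bar\pi)|\le C^\alpha\int\bar\pi\,\Big|\frac{\bar\pi}\mu-1\Big|\le C^\alpha\sqrt{\chi^2(1+\chi^2)}. \tag{7}$$

We modify states by multiplying $\pi$ by a positive function and replacing $J$ by

$$J'=J+\sum_{l\ne j}\big(\partial_j\Psi_l\,e_l-\partial_l\Psi_l\,e_j\big), \tag{8}$$

for a fixed direction $j$ and compactly supported functions $\Psi_l$. The new field is again divergence-free. The modifications depend on a fast, $2\pi$-periodic variable $y=\lambda x_j$. We write $\langle\cdot\rangle$ for the mean in $y$ and a dot for the derivative in $y$.

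**Lemma 8.** *Let $a$ be constant in $x$, and let $(\pi,J)$ be a state with force $F$. As $\lambda\to\infty$, there are states $(\pi',J')$ that agree with $(\pi,J)$ outside a fixed compact set, satisfy $\pi'/\pi\to1$ uniformly, and have either of the following forces, up to a uniform $o(1)$ error.*

*(a) $F-\frac12A_1A_2e_k+\sqrt\lambda\,(A_1\cos y\;e_j+A_2\sin y\;e_k)$, where $k\ne j$ and $A_1,A_2$ are smooth functions of $(x,\delta)$ with compact support in $x$.*

*(b) $F+G(x,\delta,y)$, where $G$ is smooth, compactly supported in $x$, and $\langle G\rangle=0$.*

**Proof.** (a) Take $\pi'=\pi\exp(\lambda^{-1/2}A_1\sin y)$ and

$$\Psi_k=-a_k\pi\Big(\lambda^{-1/2}A_2\cos y+\frac{A_1A_2}{4\lambda}\sin2y\Big),$$

with all other $\Psi_l$ zero. Up to $O(\lambda^{-1/2})$, the gradient $\nabla\log\pi$ increases by $\sqrt\lambda A_1\cos y\,e_j$. To the same accuracy, $a^{-1}J/\pi$ changes only in component $k$, by

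$$\sqrt\lambda A_2\sin y-A_1A_2\big(\sin^2y+\tfrac12\cos2y\big)=\sqrt\lambda A_2\sin y-\tfrac12A_1A_2 .$$

(b) Put $\tilde G=\int_0^yG$, and take $\pi'=\pi e^{\tilde G_j/\lambda}$ and $\Psi_l=a_l\pi\tilde G_l/\lambda$. The force increases by $G+O(1/\lambda)$. ∎

The next lemma constructs the walls.

**Lemma 9.** *Let $(a,F)$ be a system with stationary densities $\mu$. Let $j\ne k$ and $z,r\in C_c^\infty$, with $z\ge0$ and $z>0$ on the support of $r$. Put $Z=1+z^2$. Define $(a',F')$ by changing only the entries*

$$a_j'=Za_j,\qquad a_k'=a_k-\frac{r^2}{z^2a_j},\qquad F_k'=\frac{a_kF_k-rF_j}{a_k'},$$

*where quotients of $r$ by powers of $z$ are zero off the support of $r$. Suppose $a_k'>0$. For each $\eta>0$, there is a field $b\in C_c^\infty$, independent of $\delta$, such that the stationary densities $\mu'$ of $(a',F'+b)$ satisfy $S(\mu')\le S(\mu)+\eta$.*

**Proof.** *The wall profile.* Let $\varphi(y)\ge0$ be smooth and periodic, with mean one, and nonzero on a fraction $\omega<1$ of the period. For $t\in[0,1)$, put $p=1-t+t\varphi$. The function $t\mapsto\langle1/p\rangle$ has positive second derivative, has value one and derivative zero at $t=0$, and diverges as $t\to1$. Hence $t\mapsto(\langle1/p\rangle-1)^{1/2}$ is a smooth diffeomorphism of $[0,1)$ onto $[0,\infty)$.

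We can thus choose a smooth $t(x)$ with $\langle1/p\rangle=Z(x)$. Put $m(x,y)=1/(Zp)$. Then $\langle m\rangle=1$ and $\langle1/m\rangle=Z$, and $m=1$ where $z=0$. Since $p\ge1-t$, we have $Z(1-t)\le1$. Subadditivity of $s\mapsto s^{\alpha-1}$ and Hölder's inequality give

$$\langle m^{1-\alpha}\rangle\le1+Z^{\alpha-1}\langle\varphi^{\alpha-1}\rangle\le1+Z^{\alpha-1}\omega^{2-\alpha}. \tag{9}$$

Next put $A=r(1-Zm)/z^2$. Direct computation gives

$$\langle A\rangle=-r,\qquad\langle A/m\rangle=0,\qquad\langle A^2/m\rangle=Zr^2/z^2 . \tag{10}$$

Neither $m$ nor $A$ depends on $\delta$.

*The new state.* Let $s=\nabla\log\mu$ and $U=J/\mu=a(F-s)$. For periodic functions $w,\psi_l$ chosen below, define

$$\pi'=\mu\,m\,e^{w/\lambda},\qquad\Psi_l=\mu\,(\mathbf 1_{l=k}A+\psi_l/\lambda),$$

and define $J'$ by (8). In the following formulas, derivatives of $A$ in $x$ are taken at fixed $y$. Set

$$b=\nabla\big[\log m(x,\lambda x_j)\big]-\frac{\partial_kA}{a_j'm}\,e_j+\frac{\lambda\dot A+\partial_jA}{a_k'm}\,e_k .$$

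Expanding $e^{-w/\lambda}$ shows that the force of $(\pi',J')$ with respect to $a'$ is $b+\tilde F+O(1/\lambda)$, where, for $l\ne j,k$,

$$\tilde F_j=s_j+\dot w+\frac{U_j-s_kA}{a_j'm},\qquad\tilde F_k=s_k+\frac{Y+\dot\psi_k}{a_k'm},\qquad\tilde F_l=s_l+\frac{U_l+\dot\psi_l}{a_lm},$$

and $Y=U_k+s_jA-w\dot A$. Choose the functions vanishing at $y=0$ that satisfy

$$\dot w=\frac{U_j}{a_j}-\frac{U_j-s_kA}{a_j'm},\qquad\dot\psi_k=m\langle Y\rangle-Y,\qquad\dot\psi_l=(m-1)U_l .$$

The right sides have mean zero and vanish where $z=0$. So $w$ and all $\psi_l$ are periodic in $y$ and compactly supported in $x$. These choices give $\tilde F_j=F_j$ and $\tilde F_l=F_l$. By (10),

$$\langle Y\rangle=U_k-rs_j+\langle\dot wA\rangle=U_k-rs_j-r\frac{U_j}{a_j}+\frac{r^2}{z^2a_j}s_k=U_k-rF_j+(a_k-a_k')s_k .$$

Therefore $\tilde F_k=s_k+\langle Y\rangle/a_k'=F_k'$.

*Passing to the limit.* The new state has force $F'+b+O(1/\lambda)$. For fixed $\omega$, the ratio $\pi'/\gamma_\delta$ is bounded above and below independently of $\lambda$. By (F2), (6), and (7), we get $S(\mu')-S(\bar\pi')\to0$. Periodic averaging on the support of $z$ gives

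$$\int\pi'\to1,\qquad S(\bar\pi')\to\int\rho^\alpha\mu^{1-\alpha}\langle m^{1-\alpha}\rangle .$$

By (9), it suffices to choose first $\omega$ small and then $\lambda$ large. ∎

**Step 1: Making the force affine in $\delta$.** Take $a=I$ and start from the state $(\rho,0)$. Its force is $\delta-\tau x+\nabla u$. We keep the term $\delta-\tau x$ and process the other monomials in order of decreasing degree in $\delta$.

A term of degree $n\ge2$ has the form $c(x)\,\delta_i\,p(\delta)\,e_k$, with $p$ a monomial of degree $n-1$. Apply Lemma 8(a) with any $j\ne k$, with $A_1=2c\,\delta_i$, and with $A_2=\zeta p$, where $\zeta$ is a cutoff equal to one on the support of $c$. This replaces the term by two terms of degrees $1$ and $n-1$. After finitely many applications, only degrees zero and one remain.

For each diagonal term $c(x)\delta_ke_k$, apply Lemma 8(a) with $A_1=2c\,\delta_k$ and $A_2=\zeta$. This leaves an off-diagonal term and a term of degree zero. Apart from $\delta$ itself, the linear part is now $\sum_{k\ne j}\tilde N_{kj}(x)\delta_je_k$.

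Choose smooth periodic functions $\theta_{kj}$ with mean one and pairwise disjoint supports. Lemma 8(b) replaces $\tilde N_{kj}$ by $N_{kj}=\tilde N_{kj}\,\theta_{kj}(\lambda x_1)$.

Fix $\eta\in(0,\frac12)$, and choose each successive frequency large enough. We obtain a state with $|\pi/\rho-1|\le\eta$ and force

$$\delta+f_1(x)+\sum_{k\ne j}N_{kj}(x)\,\delta_je_k+E,\qquad|E|\le\eta .$$

Here $J$, $E$, $f_1+\tau x$, and all $N_{kj}$ are supported in the interior of a closed ball $K$. The supports of the $N_{kj}$ are pairwise disjoint.

**Step 2: Passing to a system.** Choose $Z_0>1$ so large that $N_{kj}^2/(Z_0-1)\le\frac12$ and that

$$E'=\sum_{k\ne j}\frac{N_{kj}^2}{Z_0-1}\,\delta_ke_k$$

satisfies $|E'|\le\eta$. Put $Z_1=2Z_0$, let $\zeta$ be a cutoff equal to one on $K$, and define

$$a=\frac{Z_1}{1+(Z_1-1)\zeta^2}\,I,\qquad F=\delta+f_1+\sum_{k\ne j}N_{kj}\delta_je_k-E' .$$

We have $a\ge I$ everywhere and $a=I$ on $K$. Thus the state from Step 1 has force $F+E+E'$ with respect to $a$, and $|E+E'|_a\le2\eta$. By (6), the stationary densities of $(a,F)$ satisfy $D_2(\bar\pi\|\mu)\le C\eta^2$ for small $\eta$, where $C$ depends only on $\rho$. By (7), $S(\mu)$ is arbitrarily close to one when $\eta$ is small.

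**Step 3: Removing the off-diagonal terms.** Choose cutoffs $\zeta_{kj}$ with pairwise disjoint supports in the interior of $K$, each equal to one on the support of $N_{kj}$. For each pair $(k,j)$ in turn, apply Lemma 9 with

$$r=N_{kj},\qquad z=\sqrt{Z_0-1}\,\zeta_{kj}.$$

On the support of $\zeta_{kj}$, we have $a=I$ before this application, so $a_k'=1-N_{kj}^2/(Z_0-1)\ge\frac12$. There, the parts of $F_j$ and $F_k$ that depend on $\delta$ are $\delta_j$ and $a_k'\delta_k+N_{kj}\delta_j$. The corresponding part of $F'_k$ is therefore $\delta_k$. After all pairs are processed, $F-\delta$ is independent of $\delta$.

**Step 4: Restoring constant noise.** On $K$, all entries of $a$ are now at most $Z_0$. For each $j$, apply Lemma 9 with $r=0$ and $z=(Z_1/a_j-1)^{1/2}$. This $z$ is smooth and compactly supported, since it is at least one on $K$ and equals $\sqrt{Z_1-1}\,\zeta$ off the supports of the $\zeta_{kj}$.

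The final system is $(Z_1I,\hat f+\delta)$ with $\hat f+\tau x\in C_c^\infty$. Its operator is $Z_1$ times the Fokker–Planck operator of (1) with drift $\hat f$, so its stationary densities are $\mu_\delta^{\hat f}$. Steps 3 and 4 increase $S$ by an arbitrarily small amount. This proves part (a) with compact support. The network version follows from (F3), Lemma 7(d), and (7).

**Scale interventions.** Let $\alpha>1$ be arbitrary. Put $t_j=\sigma_j^{-2}$ and $a=\operatorname{diag}(\sigma_j^2)$. A drift $\hat f$ now corresponds to the force with components $t_k\hat f_k(x)$. Replace $\gamma_\delta$ by $\exp(-\tau\sum_jt_jx_j^2/2)$ with $\tau$ small. The proof of Lemma 8 applies unchanged, because $a$ is constant in $x$. In Step 0, we can take $u$ to be $t_1\cdots t_d$ times a polynomial in $t$, since the $t_j$ are bounded away from zero.

For a monomial $p$, call a term $c(x)p(t)e_k$ *final* if $p=t_k$, and *mixed* if $t_jt_k$ divides $p$ for some $j\ne k$. All terms of $\nabla u$ are mixed. Given a mixed term and such a $j$, factor $p=p_1p_2$ by

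$$(p_1,p_2)=\begin{cases}(p/t_k,\;t_k)&\text{if }p=t_jt_k^n\text{ with }n\ge2,\\(t_j,\;p/t_j)&\text{otherwise.}\end{cases}$$

Lemma 8(a), with $A_1=2cp_1$ and $A_2=\zeta p_2$, replaces the term by multiples of $p_1e_j$ and $p_2e_k$. Both have lower degree, and each is mixed or final.

After finitely many steps, we have a state with $|\pi/\rho-1|\le\eta$ whose force is within $\eta$ of $(t_k\hat f_k)_k$, where $\hat f+\tau x\in C_c^\infty$. By (F3), we may instead take this map to be a network. Lemma 7(d) gives $D_\alpha(\bar\pi\|\mu)=O(\eta^2)$. Since $\rho\le(1+O(\eta))\bar\pi$, part (b) follows. ∎

### B.4 Proof of Proposition 2

Let $f_1$ be a drift from Theorem 1(a) with $f_1+\tau x\in C_c^\infty$, and let $\zeta$ be a cutoff equal to one on a large ball. Starting from the stationary state of $f_1$, apply Lemma 8(a) for $k=1,\dots,d$. Each time, take $A_1=2\zeta(f_1-f)_k$ and let $A_2$ be a cutoff equal to one on the support of $\zeta$. The resulting force is $\hat f+\delta+o(1)$, where

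$$\hat f=f+(1-\zeta)(f_1-f)+\Xi$$

and $\Xi$ is the sum of the oscillating terms. By (6) and (7), the Rényi bound persists when the frequencies are large.

For $\psi\in\mathcal F$, the true generator applied to $\psi$ has mean zero under $\mu^f_\delta$. The square root of the KDS is therefore $\sup_{\psi\in\mathcal F}\int(\hat f-f)\cdot\nabla\psi\,\mu_\delta^f$. One integration by parts bounds the contribution of each term of $\Xi$ by $O(\lambda^{-1/2})$. The contribution of $(1-\zeta)(f_1-f)$ vanishes as the ball grows, by the Gaussian tail bound that follows from (14) below. Finally, a uniformly small change of $\hat f$ changes both bounds by a small amount, so the network version holds as well. ∎

### B.5 Proof of Theorem 4

A superscript $n$ marks quantities of the model $f_n$. Write $\mu_*=\mu_g^f$ and $\mu_*^n=\mu_g^{f_n}$. Put $\xi=\sqrt{\mu_0}$ and $\xi_n=\sqrt{\mu_0^n}$. We have $\|\mu_0/\xi_n-\xi_n\|_{L^2}^2=\chi^2(\mu_0\|\mu_0^n)\to0$. Together with convergence in total variation, this gives

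$$\xi_n\to\xi\qquad\text{and}\qquad\mu_0/\xi_n\to\xi\qquad\text{in }L^2. \tag{11}$$

**Step 1: The score differences converge strongly.** Put $U_i=\xi\nabla\ell_i$ and $U_i^n=\xi_n\nabla\ell_i^n$. Apply Lemma 7(b) to the generator under $g_i$, with $\pi$ the observational density and $E=-g_i$. This gives

$$\|U_i^n\|_{L^2}^2=\int U_i^n\cdot g_i\,\xi_n\le\|g_i\|_\infty^2,\qquad\|U_i\|_{L^2}^2=\int U_i\cdot g_i\,\xi . \tag{12}$$

By (11) and Cauchy–Schwarz, $\int|\nabla\ell_i^n|\mu_0$ is bounded for large $n$. Also $\ell_i^n\to\ell_i$ in measure on every ball, so the medians of $\ell_i^n$ on that ball are bounded. The Sobolev–Poincaré inequality makes $\ell_i^n$ locally uniformly integrable. Hence $\ell_i^n\to\ell_i$ in $L^1_{\rm loc}$.

Let $U$ be a weak $L^2$ limit of a subsequence of $U_i^n$. For every field $\phi\in C_c^\infty$, (11) and integration by parts give

$$\int U\cdot\phi\,\xi=\lim\int U_i^n\cdot\phi\,\frac{\mu_0}{\xi_n}=\lim\int\nabla\ell_i^n\cdot\phi\,\mu_0=\int\nabla\ell_i\cdot\phi\,\mu_0 .$$

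Thus $U_i^n\to U_i$ weakly. By (12), the norms also converge, so $U_i^n\to U_i$ strongly in $L^2$.

**Step 2: Truncating the true test density.** Let $\zeta$ be a cutoff on $\mathbb R^M$ that equals one near zero. For $R\ge1$, define

$$G(t)=\zeta(t/R)^2e^{\Lambda(t)}+1/R,\qquad\pi=\mu_0G(\ell)=\mu_*\zeta(\ell/R)^2+\mu_0/R .$$

We claim that

$$\mathcal L_g^*\pi=q+\nabla\cdot V,\qquad\|q\|_{L^1}+\int\frac{|V|^2}\pi\le\frac CR,\qquad\sup\frac{|V|}{\mu_0}<\infty, \tag{13}$$

where $C$ does not depend on $R$.

To prove this, apply Lemma 3 to the base drift $f+g$, with training interventions $g_i-g$ for $0\le i\le M$ and with test intervention zero. The log-ratios are $t_i=\log(\mu_i/\mu_*)$, and $\nabla t_i\in L^2(\mu_*)$ by Lemma 7(b). Since $\ell_i=t_i-t_0$, we can write $\zeta(\ell/R)^2=H(t_0,\dots,t_M)$ with $|H^\sharp_{ik}|\le C/R$ and $|\partial_iH|\le C\zeta(\ell/R)/R$.

Let $q$ be the first term on the right of (2). Then $\|q\|_{L^1}\le C/R$. Since $\mathcal L_g^*\mu_0=-\nabla\cdot(g\mu_0)$, the remaining flux is

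$$V=\mu_*\sum_{i=0}^M\partial_iH\,(g_i-g)-\mu_0\,g/R .$$

It satisfies $|V|^2/\pi\le C\mu_*/R^2+C\mu_0/R$. Finally, $V/\mu_0$ is bounded because $\mu_*/\mu_0=e^{\Lambda(\ell)}$ is bounded where $\zeta(\ell/R)\ne0$. This proves (13).

**Step 3: Transferring it to the model.** Keep $R$ fixed and put $\pi_n=\mu_0^nG(\ell^n)$. Lemma 3 for the drift $f_n$ gives $(\mathcal L_g^n)^*\pi_n=Q_n+\nabla\cdot(\mu_0^nb_n)$, where

$$Q_n=\sum_{i,k}G^\sharp_{ik}(\ell^n)\,(U_i^n-g_i\xi_n)\cdot U_k^n,\qquad b_n=\sum_i\partial_iG(\ell^n)\,g_i-G(\ell^n)\,g .$$

Likewise, $\mathcal L_g^*\pi=Q+\nabla\cdot(\mu_0b)$ with the corresponding true quantities. The function $G$ and its derivatives are bounded. By Step 1, $Q_n\to Q$ in $L^1$, while $b_n\to b$ boundedly and locally in measure. Comparing the two expressions for $\mathcal L_g^*\pi$ yields

$$(\mathcal L_g^n)^*\pi_n=(q+Q_n-Q)+\nabla\cdot V_n,\qquad V_n=V+\mu_0^nb_n-\mu_0b .$$

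Using (11), the bound $G\ge1/R$, and the boundedness of $V/\mu_0$, we obtain

$$\frac{V_n}{\sqrt{\pi_n}}=G(\ell^n)^{-1/2}\Big[\Big(\frac V{\mu_0}-b\Big)\frac{\mu_0}{\xi_n}+b_n\xi_n\Big]\;\longrightarrow\;\frac V{\sqrt\pi}\qquad\text{in }L^2 .$$

Let $v_n=\log(\mu_*^n/\pi_n)$. Apply Lemma 7(a) with $E=V_n/\pi_n$ and $\beta(t)=(1+(t-c)^2)^{-2}$. By (13),

$$\limsup_n\;\sup_{c\in\mathbb R}\int|\nabla\arctan(v_n-c)|^2\,\pi_n\le C/R .$$

**Step 4: The prediction is proportional to the truth.** Fix a ball $\Omega$, and take $R$ so large that $\zeta(\ell/R)=1$ on $\Omega$. By (11),

$$\int_\Omega\frac1{\pi_n}=\int_\Omega\frac{(\mu_0/\xi_n)^2}{\mu_0^2\,G(\ell^n)}\;\longrightarrow\;\int_\Omega\frac1\pi\le\int_\Omega\frac1{\mu_*}.$$

Let $c$ be a median of $v_n$ on $\Omega$. Cauchy–Schwarz and the $L^1$ Poincaré inequality on $\Omega$ give

$$\limsup_n\int_\Omega|\arctan(v_n-c)|\le C_\Omega R^{-1/2}.$$

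Put $u_n=\log(\mu_*^n/\mu_*)$. On $\Omega$, the difference $u_n-v_n$ converges in measure to $\log(1+\mu_0/(R\mu_*))$, which is at most $C_\Omega/R$. Hence

$$\limsup_n\int_\Omega\int_\Omega\min\{1,|u_n(x)-u_n(x')|\}\,dx\,dx'\le C_\Omega R^{-1/2}.$$

The left side does not depend on $R$, so it is zero. Since $\Omega$ is arbitrary, $u_n(X)-u_n(X')\to0$ in probability for independent $X,X'\sim\mu_*$. If $c_n$ is a median of $u_n$ under $\mu_*$, then $u_n-c_n\to0$ in $\mu_*$-probability.

Choose $\varepsilon_n\to0$ slowly enough that $\mathcal E_n=\{|u_n-c_n|>\varepsilon_n\}$ has $\mu_*(\mathcal E_n)\to0$. Then $\mu_*^n$ conditioned on the complement of $\mathcal E_n$ converges to $\mu_*$ in total variation. Since $\mu_*>0$, we also have $\mu_0(\mathcal E_n)\to0$, and hence $\mu_0^n(\mathcal E_n)\to0$.

Under overlap, $\mu_*^n(\mathcal E_n)\to0$, so the conditioning can be removed. Conversely, suppose $\mu_*^n\to\mu_*$ in total variation. Then overlap holds because $\mu_0^n\to\mu_0$ in total variation and $\mu_*$ is absolutely continuous with respect to $\mu_0$. ∎

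### B.6 Proof of Proposition 5

Put $m_\delta=-B^{-1}\delta$ and $z=x-m_\delta$. In these coordinates, the shifted drift is $Bz+h(z+m_\delta)$. The constants in Steps 1 and 2 depend only on $B$ and the bounds on $h,\nabla h,\nabla^2h$, so they do not depend on $\delta$. Let $\gamma=\mathcal N(0,\Sigma)$ be the stationary density of the drift $Bz$. Write $\mu$ for $\mu^f_\delta$ as a function of $z$, and put $u=\log(\mu/\gamma)$.

**Step 1: Linear bounds.** On a ball of radius $1/[z]$ around $z$, the rescaled Fokker–Planck equation has coefficients uniformly bounded in $C^1$. Harnack's inequality and interior estimates give $|\nabla\log\mu|\le C[z]$.

Drive the nonlinear and linear SDEs from zero with the same noise. Their difference is $\int_0^te^{B(t-s)}h\,ds$, which is bounded by a constant $C_0$. Letting $t\to\infty$ gives a coupling of $\mu$ and $\gamma$ at distance at most $C_0$. The $\mu$-mass of the ball of radius $1+C_0$ around $z$ thus lies between the $\gamma$-masses of the concentric balls of radii $1$ and $1+2C_0$. Together with the gradient bound, this yields

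$$|u|+|\nabla u|\le C[z]. \tag{14}$$

**Step 2: A sublinear gradient bound.** Subtracting the equations for $\log\mu$ and $\log\gamma$ gives

$$\Delta u+|\nabla u|^2+b\cdot\nabla u+c=0,$$

where $b=2\nabla\log\gamma-Bz-h$ and $c=-h\cdot\nabla\log\gamma-\nabla\cdot h$. Here $|\nabla b|\le C$ and $|b|+|c|+|\nabla c|\le C[z]$.

Following Bernstein's method, put $w=|\nabla u|^2$ and $\mathcal M=\Delta+(2\nabla u+b)\cdot\nabla$. The equation, its gradient, and (14) give

$$\mathcal Mu=w-c,\qquad\mathcal Mw\ge-C[z]^2,\qquad\mathcal M[z]^4\le C[z]^4 .$$

For $R\ge1$, the function $Y=w+\sqrt R\,u-[z]^4/R^2$ attains its maximum at some $z_*$. The inequality $Y(z_*)\ge Y(0)$ and (14) imply $[z_*]\le CR$. Then $\mathcal MY(z_*)\le0$ gives $w(z_*)\le CR^{3/2}$. Thus $Y\le CR^{3/2}$ everywhere, and

$$w(z)\le CR^{3/2}+C\sqrt R\,[z]+[z]^4/R^2 .$$

Choosing $R=[z]^{8/7}$ gives $|\nabla u|\le C[z]^{6/7}$. For $\ell_\delta=\log(\mu_\delta^f/\mu_0^f)$, we conclude that

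$$|\ell_\delta(x)-x\cdot\Sigma^{-1}m_\delta|\le C|x|+C_\delta,\qquad|\nabla\ell_\delta(x)-\Sigma^{-1}m_\delta|\le C(1+|x|+|\delta|)^{6/7}, \tag{15}$$

with $C$ independent of $\delta$.

**Step 3: Analyticity in the shift.** Fix $\delta$, and let $P_t$ be the semigroup of $f+\delta$. By (F4) and the semigroup property, $\mathcal K\psi=\int_0^\infty\nabla P_t\psi\,dt$ is a bounded operator on continuous functions with the norm $\|\cdot\|_*$. For $\psi\in C_c^\infty$ and $\eta\in\mathbb R^d$, stationarity gives

$$\frac d{dt}\int P_t\psi\;\mu^f_{\delta+\eta}=-\int\eta\cdot\nabla P_t\psi\;\mu^f_{\delta+\eta}.$$

Integrating over $t$ yields

$$\int(\psi-\eta\cdot\mathcal K\psi)\,\mu^f_{\delta+\eta}=\int\psi\,\mu^f_\delta .$$

Dominated approximation extends this to all continuous $\psi$ with $\|\psi\|_*<\infty$. For small $\eta$, the Neumann series for $(I-\eta\cdot\mathcal K)^{-1}$ expresses $\mu^f_{\delta+\eta}$ as a power series in $\eta$ that converges in the dual norm.

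By the identity theorem, the extension to small complex $\eta$ still solves the Fokker–Planck equation as a distribution. Interior estimates bound its local $C^k$ norms by the dual norm. Hence $\ell_\delta(x)$ is jointly smooth, and both $\ell_\delta(x)$ and $\nabla\ell_\delta(x)$ are real analytic in $\delta\in\mathbb R^d$.

**Step 4: Embedding.** Let $M=2d+1$, and denote the shifts by $\delta^{(1)},\dots,\delta^{(M)}$. If the $d$-th singular value of their matrix is large enough, then $\max_i|x\cdot\Sigma^{-1}m_{\delta^{(i)}}|\ge(C+1)|x|$. The first bound in (15) then makes $\ell$ proper.

For injectivity, let $p=(x,x')$ range over distinct pairs, and put $\Gamma(p,\delta)=\ell_\delta(x)-\ell_\delta(x')$. For immersion, let $p=(x,\xi)$ with $\xi\ne0$, and put $\Gamma(p,\delta)=\xi\cdot\nabla\ell_\delta(x)$. In both cases, $p$ ranges over a manifold of dimension $2d$. The second bound in (15), with $|\delta|\to\infty$, shows that the analytic function $\Gamma(p,\cdot)$ is not identically zero for any $p$.

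At each zero of $\Gamma$, some $\delta$-derivative of $\Gamma$, possibly of order zero, therefore vanishes and has nonzero $\delta$-gradient. It follows that

$$\big\{(p,\delta^{(1)},\dots,\delta^{(M)}):\Gamma(p,\delta^{(i)})=0\text{ for all }i\big\}$$

lies in a countable union of submanifolds of dimension $2d+dM-M=dM-1$. Its projection to the shifts is a null set. Outside these two null sets, $\ell$ is a proper injective immersion.

The image of $\ell$ is then a closed embedded submanifold. Every smooth function on it extends smoothly to $\mathbb R^M$, which gives sufficiency for every $g$. ∎

### B.7 Proof of Theorem 6

(a) Let $\delta_*\notin\mathcal D$. Put $\nu_\delta=\mu_\delta^f$ for $\delta\in\mathcal D$, and let $\nu_{\delta_*}$ be any continuous density with a Gaussian upper bound. By Steps 1 and 3 of Appendix B.6, this family on $\mathcal D\cup\{\delta_*\}$ is admissible. Theorem 1(a) gives drifts $f_n$ whose training error at order $\alpha$ tends to zero, while $\mu^{f_n}_{\delta_*}\to\nu_{\delta_*}$ in total variation. They have overlap at $\delta_*$, because $\nu_{\delta_*}$ is absolutely continuous with respect to the positive density $\mu_0^f$.

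(b) For $\alpha\ge2$, convergence at order $\alpha$ implies convergence at order two and in total variation. The claim follows from Proposition 5 and Theorem 4. ∎
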